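# Adaptive Seed Selection in Incentivized Social Advertising Is Strictly Harder Than Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized social advertising, one budget pays both for the seed users and for the engagements they generate. The platform's revenue is therefore the minimum of a stochastic submodular function and the remaining budget. Tang and Yuan (2021) introduced this objective and gave approximation ratios of about 0.098 for its non-adaptive and adaptive versions. The natural target for both is $1-1/e$, and this is indeed the threshold of the non-adaptive version. Our main theorem shows that the adaptive version is strictly harder. Under the independent cascade model with full-adoption feedback, it is NP-hard to approximate within any constant above $127/201<1-1/e$, even when all affordable seeds have the same cost. For such equal-cost instances we also give an efficient policy whose ratio is a constant above $1/2$. Their approximation threshold thus lies strictly between the two classical constants of monotone submodular maximization.

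## 1. Introduction

A platform that sells social advertising pays a few users, called seeds, to endorse an ad. It then charges the advertiser for every engagement as the ad spreads through the network. Both payments come from the advertiser's budget $B$, and the platform keeps only the second. If the seeds $S$ cost $c(S)$ and generate $g(S,\Phi)$ engagements under the random realization $\Phi$, the platform earns

$$f(S,\Phi)=\min\{g(S,\Phi),\;B-c(S)\}. \tag{1}$$

Tang and Yuan (2021) proposed maximizing the expectation of (1), either with a fixed seed set or with a policy that watches each cascade before choosing the next seed. They obtained the ratio $(1-e^{-1/2})/4\approx0.098$ in the first setting. They obtained the same ratio in the second when no seed costs more than $B/2$.

We ask for the best ratio attainable in polynomial time. There are good reasons to expect $1-1/e$. The number of engagements is adaptive submodular (Golovin and Krause 2011), and so is its minimum with any constant (Tang and Yuan 2021). Hence, if the seeds have equal costs and their number is fixed in advance, the adaptive greedy policy attains $1-1/e$ for (1). The only feature left is the freedom to decide when to stop. We prove that this freedom lowers the approximation threshold.

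**Our Results.**

- In the non-adaptive setting, the threshold is exactly $1-1/e$ for arbitrary costs (Theorem 1). This is a short consequence of known results and serves as our baseline.
- Our main result is that the adaptive problem is NP-hard to approximate within any constant above $127/201=0.63184\ldots$, whereas $1-1/e=0.63212\ldots$ (Theorem 2). The hard instances are explicit acyclic networks in which all affordable seeds have the same cost.
- For equal costs, an efficient adaptive policy attains $1/2+\varepsilon_0$ for an absolute constant $\varepsilon_0>0$ (Theorem 3).

Both separations are numerically small, and we do not determine the exact adaptive threshold. They show that for equal costs it is neither $1/2$ nor $1-1/e$.

## 2. Related Work

**Influence Maximization and Social Advertising.** Kempe et al. (2003) obtained the ratio $1-1/e-\varepsilon$ for influence maximization, and Golovin and Krause (2011) extended it to policies with full-adoption feedback. Incentivized advertising was introduced by Aslay et al. (2017) and studied further by Han et al. (2021). Both papers are non-adaptive and impose the budget on expected payments. The closest work to ours is Tang and Yuan (2021), whose model we use unchanged. To our knowledge, the only earlier hardness bound for it is the bound $1-1/e$ inherited from maximum coverage (Feige 1998).

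Chen and Peng (2019) and de Azevedo and Hennebelle (2026) study adaptivity gaps, which compare the adaptive and non-adaptive optima without regard to computation. Like the path example of Chen and Peng, our construction rewards a policy for seeding where a cascade was seen to fail.

**Submodular Optimization.** The ratio $1-1/e$ is attainable under a knapsack constraint (Sviridenko 2004). Up to $\varepsilon$, it is also attainable against adaptive policies for independent items under a matroid constraint (Asadpour and Nazerzadeh 2016). Our reduction uses Feige's product partition system and his decoding argument. The new ingredients are a deadline created by the revenue objective and a gadget that penalizes choices made before the relevant feedback arrives.

Deadlines appear explicitly in the non-adaptive ranking problem of Zhang et al. (2022). There greedy attains $1/2$, by an argument going back to Fisher et al. (1978). Our first policy refines that argument. Our second uses a time-dependent surrogate objective, an idea used for regularized submodular maximization by Feldman (2021) and Harshaw et al. (2019).

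## 3. Preliminaries and Problem Statement

### 3.1 Engagement Propagation Model

The network is a directed graph $G$ on $n$ users. In a realization $\Phi$, each edge is *live* with a given probability and *blocked* otherwise, independently of the other edges. A user is *engaged* if she is reachable from a seed along live edges. The number of engaged users, seeds included, is $g(S,\Phi)$. It is monotone and submodular in $S$.

After choosing a seed, a policy sees the states of all edges leaving engaged users. We use the following standard observation.

**Lemma 1.** *Let $D$ be the engaged set after some adaptive history. Given that history, the number of users newly engaged by a seed $v$ is distributed as the reach of $v$ in a fresh realization of $G-D$, taken to be zero if $v\in D$. Consequently, for any cap $z$, the increase that $v$ causes in $\min\{g,z\}$ can only decrease stochastically when the history is extended.*

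*Proof.* All edges from $D$ to its complement are blocked, and no edge leaving a user outside $D$ has been observed. Enlarging $D$ shrinks both $G-D$ and the room left under the cap. ∎

### 3.2 Seed Selection Problems

User $v$ has a cost $c(v)\ge0$, and $c(S)=\sum_{v\in S}c(v)$. All input numbers are rational. The *non-adaptive problem* is to maximize $f_{exp}(S)=\mathbb E f(S,\Phi)$.

In the *adaptive problem*, a policy $\pi$ chooses seeds one at a time and may stop at any moment. Its value $f_{avg}(\pi)$ is the expectation of (1) at its final seed set, and $\mathrm{OPT}=\max_\pi f_{avg}(\pi)$. A policy is *efficient* if a randomized polynomial-time algorithm makes its decisions.

An instance has *equal costs* if, for some $0<c<B$, every user either costs $c$ or costs more than $B$. Users of the first kind are *eligible*. It never helps to seed the others.

## 4. Non-Adaptive Seed Selection Problem

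Sviridenko (2004) gives a polynomial-time $(1-1/e)$-approximation for maximizing a nonnegative monotone submodular function under one knapsack constraint. We apply it to the following problem.

> **P.1$(z)$:** Maximize $l(S,z)=\mathbb E\min\{g(S,\Phi),z\}$ subject to $c(S)\le B-z$.

**Theorem 1.** *For every $\varepsilon>0$, the non-adaptive problem has a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation. A $(1-1/e+\varepsilon)$-approximation is NP-hard, even with equal costs.*

*Proof.* Let $S^*$ be optimal, and assume its value is positive. Then $z^*=B-c(S^*)$ lies in $[1/Q,B]$, where $Q$ is a common denominator of the costs and $B$. Solve P.1$(z)$ for each of the polynomially many values $z=B(1-\varepsilon)^j\ge(1-\varepsilon)/Q$, $j\ge0$. Keep the solution with the largest objective.

Every set feasible for P.1$(z)$ satisfies $f_{exp}(S)\ge l(S,z)$. One of the values tried lies in $[(1-\varepsilon)z^*,z^*]$. For this value $S^*$ is feasible, and $l(S^*,z)\ge(1-\varepsilon)f_{exp}(S^*)$.

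To evaluate $l$, use its average over sampled realizations, which is also monotone submodular. For $S\ne\emptyset$, the variable $\min\{g,z\}$ lies between $\min\{1,z\}$ and $n\min\{1,z\}$. By Hoeffding's inequality and a union bound, polynomially many samples give relative error at most $\varepsilon$ for all sets and all values tried, with probability $1-\varepsilon$. Rescaling $\varepsilon$ proves the first claim.

For the second, take an instance of maximum coverage in which $k$ sets may be chosen. Make each set an eligible user of cost $n$, replace each element by many ineligible followers, and put $B=(k+1)n$. The claim follows from the $(1-1/e+\varepsilon)$-hardness of maximum coverage (Feige 1998). ∎

## 5. Hardness of the Adaptive Seed Selection Problem

### 5.1 Warming Up: Deadlines and Blind Patches

We first describe the two mechanisms informally.

A very rare cascade of size $M$ is paid in full only if it occurs while the remaining budget is at least $M$. Seeds that may trigger it therefore have a *deadline*.

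Next, consider a *hub* that reaches each of its many fans with probability $0.9$, and a *patch* that reaches a chosen tenth of those fans. A patch chosen after the hub has been engaged can be aimed at the fans who were missed. A patch chosen beforehand is mostly wasted if the hub is engaged later.

We let the same seeds supply the patches and trigger the rare cascade. Most patches must then be chosen while few hubs are engaged. In a YES instance, a policy can engage exactly the hubs it is about to patch. It earns $1$ unit from hubs, $1$ from the rare cascade and $0.01$ from patches. In a NO instance, the sets reached by different seeds behave as if they were independent. A policy then gets about a $1-1/e$ fraction of the first two terms and a strictly smaller fraction of the third.

### 5.2 Design of the Reduction

A *Label Cover* instance consists of a biregular bipartite graph with sides $\mathcal X,\mathcal Y$, label sets $\Sigma,\Gamma$, and a map $p_{xy}:\Sigma\to\Gamma$ for each edge $xy$. Labels $\sigma_x\in\Sigma$ and $\ell_y\in\Gamma$ satisfy that edge if $p_{xy}(\sigma_x)=\ell_y$. We use the PCP theorem and parallel repetition in the following regular form.

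**Lemma 2** (Arora et al. 1998, Raz 1998, Feige 1998). *For every $\eta>0$, the following two cases are NP-hard to distinguish, on instances whose degrees and label sets have size bounded in terms of $\eta$.*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies at most an $\eta$ fraction of the edges.*

Fix a large constant $k$ divisible by $100$. Put $\eta=k^{-5}$, $q=10k^2$, $N=|\mathcal X|$ and $K=kN$. The constants hidden in $O(1/k)$ below are absolute.

**Blocks and points.** A *block* is a tuple $b=(y,x_1,\dots,x_{2k})$ in which $y\in\mathcal Y$ and every $x_i$ is a neighbor of $y$. By biregularity, each $x_i$ is uniform on $\mathcal X$ when $b$ is uniform.

A *point* is a triple $(b,z',z'')$, where $b$ is a block and $z',z'':\Gamma\to[k]$. Let $P\ge K$ be the number of points. Write $\mu$ for the uniform measure on points, and $\mu_b$ for this measure conditioned on the block $b$.

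A triple $(i,x,\sigma)\in[2k]\times\mathcal X\times\Sigma$ has *position* $i$. It *meets* the block $b$ if $x_i=x$, and its *projection* there is $\ell=p_{xy}(\sigma)$. Each triple meets a $1/N$ fraction of the blocks.

**Parameters.** Set

$$U=0.9qP,\qquad c=(q+4)P,\qquad B=(2K+1)c,\qquad M=(0.91K+1)c,\qquad \theta=\frac{U}{MP}.$$

Note that $\theta P=U/M\le c/M=O(1/k)$.

**Ineligible users.** The following users cost $B+1$.

- There is one *star*, with edges of probability $1$ to $M-1$ private followers.
- Each point has a *ticket*, with an edge of probability $\theta$ to the star.
- Each point has a *hub*, with edges of probability $0.9$ to $q$ private *fans*.

**Eligible users.** The following users cost $c$. They have no incoming edges, and their outgoing edges have probability $1$.

- For each triple $(i,x,\sigma)$ with $i\le k$ there is an *opener*. In every block it meets, with projection $\ell$, it points to the hubs of the points with $z'(\ell)=i$.
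- For each triple $(k+j,x,\sigma)$ with $j\in[k]$ there is a family of *patchers*. In every block it meets, with projection $\ell$, such a patcher points to the tickets of the points with $z''(\ell)=j$. Those among these points that also satisfy $z'(\ell)\le0.09k$ are its *sites*. At each site it points to $q/10$ of the fans. The family has one patcher for every way of choosing these fans at all of its sites.

A triple meets a bounded number of blocks, and a block has a bounded number of points. Each family therefore has bounded size, and the construction takes polynomial time. The network is acyclic.

Call an engagement *ordinary* unless it belongs to the star or one of her followers. With at most $2K$ seeds, there are at most $2K+2P+qP\le c$ ordinary engagements.

### 5.3 Analysis of the Reduction

**Lemma 3.** *In the YES case, $\mathrm{OPT}\ge(2.01-O(1/k))U$.*

*Proof.* Use only triples $(i,x,\sigma_x)$ from a labeling that satisfies all edges. In a block with first coordinate $y$, all their projections equal $\ell_y$. The policy has three stages.

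1. Seed the $0.09K$ openers with positions $i\le0.09k$. They engage exactly the hubs of the points with $z'(\ell_y)\le0.09k$.
2. Seed one patcher from each of the $K$ families. Together they reach all tickets, and their sites partition the $0.09P$ points of stage 1. Choose each patcher to reach as many unengaged fans as possible.
3. If the star is engaged, stop. Otherwise seed the other $0.91K$ openers, so that all hubs are engaged.

The star is engaged with probability between $\theta P(1-\theta P)$ and $\theta P$. In that event the remaining budget is $B-1.09Kc=M$, so the revenue is $M$.

Otherwise the remaining budget is $c$, and every ordinary engagement is paid. The hub edges are independent of the ticket edges, and they engage $U$ fans in expectation. Each site adds $\mathbb E\min\{\mathrm{Bin}(q,0.1),q/10\}\ge q/10-\sqrt q$ more. Since $\theta PM=U$,

$$\mathrm{OPT}\ge(1-\theta P)\bigl(2U+0.09P(q/10-\sqrt q)\bigr)=(2.01-O(1/k))U.\qquad∎$$

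For the NO case, we first bound every policy by a quantity that depends only on a sequence of seeds. Let $s=(s_1,s_2,\dots)$ be a sequence of at most $2K$ eligible users. Call step $t$ *early* if $t\le1.14K$, and *late* otherwise.

Let $H$ and $T$ be the sets of points whose hubs and tickets, respectively, are reached by $s$. Let $H_0$ and $T_0$ be those reached in early steps. Let $F_t$ be the set of sites of $s_t$, which is empty for an opener. Define

$$J(s)=\mu(H)+0.95\,\mu(T)+0.05\,\mu(T_0)+\frac19\sum_t\mu(F_t)-\frac1{10}\sum_{t\text{ early}}\mu\bigl(F_t\cap(H\setminus H_0)\bigr).$$

**Lemma 4.** $\mathrm{OPT}\le(\max_sJ(s)+O(1/k))U$.

*Proof.* Take a deterministic optimal policy. We may assume that it seeds only eligible users, and at most $2K$ of them, since any other purchase leaves no positive budget.

Let $\omega$ be the states of all hub edges. Let $s(\omega)$ be the sequence chosen under $\omega$ when all ticket edges are blocked. The sets $H,H_0,T,T_0,F_t$ below refer to $s(\omega)$. The actual run follows $s(\omega)$ until the star is engaged.

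*Runs that engage the star.* Given $\omega$, the star is first engaged at step $t$ with probability at most $\theta$ times the number of tickets first reached at that step. If $t$ is early, the final revenue is at most $M+c$. If $t$ is late, it is at most $B-tc\le0.86Kc\le0.95M$. These runs therefore contribute at most

$$U\,\mathbb E\bigl[0.95\,\mu(T)+0.05\,\mu(T_0)\bigr]+Uc/M. \tag{2}$$

*Other runs.* Their revenue is at most $4P$ plus the number of fans engaged by $s(\omega)$ under $\omega$. We bound the number of fans as follows. Count every live edge leaving an engaged hub. Also count every edge from a seeded patcher to a fan, except when all three of these conditions hold:

- the patcher is early;
- the fan's hub is first engaged at a late step;
- the edge from that hub to the fan is live.

In the exceptional case the fan has already been counted through her hub. So every engaged fan is counted at least once.

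The policy cannot observe a hub's edges before engaging that hub. Hence, given all choices up to and including the seed that first engages the hub, each of its edges is live with probability $0.9$. The expected count is therefore

$$\mathbb E\Bigl[0.9qP\,\mu(H)+\frac{qP}{10}\sum_t\mu(F_t)-\frac{0.9qP}{10}\sum_{t\text{ early}}\mu\bigl(F_t\cap(H\setminus H_0)\bigr)\Bigr]. \tag{3}$$

Adding (2), (3) and $4P$ gives $U\,\mathbb E J(s(\omega))+O(U/k)$. ∎

Now fix a sequence $s$. A block is *light* if at most $5k$ members of $s$ meet it. It is *colliding* if two members of $s$ with different positions meet it and have the same projection there.

**Lemma 5.** *In the NO case, at most a $50/k$ fraction of the blocks are both light and colliding.*

*Proof.* Fix positions $i\ne j$. Let $\beta$ be the fraction of blocks that are light and have a collision between these positions. Let $L_i(x)$ be the set of labels $\sigma$ such that some member of $s$ has triple $(i,x,\sigma)$.

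Label each $x$ with a uniform element of $L_i(x)$. For each $y$, choose a uniform neighbor $x'$ and a uniform $\sigma'\in L_j(x')$, and label $y$ with $p_{x'y}(\sigma')$. Use arbitrary labels when a list is empty.

For a uniform edge $xy$, the triple $(y,x,x')$ is distributed as $(y,x_i,x_j)$ in a uniform block. With probability at least $\beta$, both lists have size at most $5k$ and contain labels with equal projections. The expected fraction of satisfied edges is thus at least $\beta/(5k)^2$, so $\beta\le25k^2\eta$. Sum over the fewer than $2k^2$ pairs of positions. ∎

We also need an elementary inequality, proved in the appendix.

**Lemma 6.** *For $0\le a_0\le a$ and $0\le w_0\le w$, let*

$$\Psi=1-e^{-a}+0.95(1-e^{-w})+0.05(1-e^{-w_0})+0.01w-0.009\,w_0(e^{-a_0}-e^{-a}).$$

*Then $\Psi\le0.52395+(a+w)/e+0.009(a_0+w_0)$.*

**Lemma 7.** *In the NO case, every sequence $s$ satisfies $J(s)\le1.27+O(1/k)$.*

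*Proof.* Define $J_b$ like $J(s)$, with $\mu_b$ in place of $\mu$. Then $J(s)$ is the average of $J_b$ over all blocks.

Let $\kappa=-\ln(1-1/k)\in[1/k,1/(k-1)]$. Let $\Lambda_b$ be $\kappa$ times the number of members of $s$ that meet $b$. Define $\Lambda_b^0$ in the same way for early members. Their averages over blocks are at most $2k\kappa$ and $1.14k\kappa$, respectively. We claim that

$$J_b\le0.52395+\Lambda_b/e+0.009\,\Lambda_b^0 \tag{4}$$

unless $b$ is both light and colliding.

A patcher meeting $b$ has $\mu_b(F_t)=0.09/k$. Hence $J_b\le2+0.01\Lambda_b$ for every block. If $b$ is not light, then $\Lambda_b>5$ and (4) follows.

Suppose next that $b$ is not colliding. Let $a$ be $\kappa$ times the number of distinct projections of the openers meeting $b$. Let $w$ be $\kappa$ times the number of patchers meeting $b$. Define $a_0,w_0$ in the same way using early steps only.

Members with the same projection have the same position. Members with different projections depend on independent coordinates of $(z',z'')$. Therefore

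$$\mu_b(H)=1-e^{-a},\quad \mu_b(H\setminus H_0)=e^{-a_0}-e^{-a},\quad \mu_b(T)\le1-e^{-w},\quad \mu_b(T_0)\le1-e^{-w_0}.$$

No patcher shares a projection with an opener, so each $F_t$ is independent of $H\setminus H_0$ under $\mu_b$. A late patcher meeting $b$ contributes $0.01/k$ to the two sums in $J_b$. An early one contributes

$$\frac1k\bigl(0.01-0.009(e^{-a_0}-e^{-a})\bigr).$$

Both contributions are positive and $1/k\le\kappa$, so $J_b\le\Psi$. Since $a+w\le\Lambda_b$ and $a_0+w_0\le\Lambda_b^0$, Lemma 6 gives (4).

A light colliding block has $J_b\le2.05$, so by Lemma 5 these blocks contribute $O(1/k)$. Averaging yields

$$J(s)\le0.52395+2/e+0.009\cdot1.14+O(1/k)\le1.27+O(1/k).\qquad∎$$

We can now prove the main theorem.

**Theorem 2.** *For every constant $\alpha>127/201$, it is NP-hard to approximate the optimal adaptive revenue within a factor $\alpha$, even on acyclic networks with equal costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has approximation ratio $\alpha$.*

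*Proof.* By Lemmas 3, 4 and 7, $\mathrm{OPT}/U$ is at least $2.01-O(1/k)$ in the YES case and at most $1.27+O(1/k)$ in the NO case. Taking $k$ large proves the first claim.

All revenues in the constructed instance are polynomially bounded in absolute value. The value of an efficient policy can therefore be estimated to within any constant fraction of $U$ by polynomially many simulations. A policy of ratio $\alpha$ would thus distinguish the two cases with high probability. ∎

## 6. An Adaptive Policy Beyond One Half

Consider an equal-cost instance with at least one eligible user. In this section, costs and engagements are measured in units of $B$, so the budget is $1$. Put $K=\lfloor1/c\rfloor$ and $u_t=1-tc$.

A *selection rule* adaptively picks $K$ eligible users, with repetitions allowed. Let $Y_t$ be the value of $g$ after $t$ picks. The rule's *score* is

$$R=\max_{0\le t\le K}\min\{Y_t,u_t\}=\sum_{t=1}^K\delta_t,\qquad\text{where }\ \delta_t=\min\{Y_t,u_t\}-\min\{Y_{t-1},u_t\}. \tag{5}$$

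The identity holds because both sides measure the levels $z>0$ that are first reached at a step $t$ with $u_t\ge z$.

The score can be collected online. Stop at the first $t$ for which $t=K$ or $Y_t\ge u_{t+1}$. Up to that step $\min\{Y_t,u_t\}$ is nondecreasing, and no later step improves on it. Hence OPT is the largest expected score, and we identify rules with policies. Fix an optimal rule, with values $Y_t^*$ and score $R^*$.

### 6.1 Design of the Policy

We use two greedy rules.

- **Rule $\pi^1$** picks, at step $t$, a user maximizing the conditional expectation of $\delta_t$.
- **Rule $\pi^2$** picks a user maximizing the conditional expectation of $V(u_t,\xi_t)$, where $\xi_t$ is the increase of $\min\{g,1\}$ at step $t$.

To define $V$, let $L$ be a constant slightly larger than $\ln2$, and let $\rho=1-e^{-L}>1/2$. For $u,r\in[0,1]$, put

$$V(u,r)=\begin{cases}(1-\rho)\,r,&u>L,\\ e^{-u}\bigl(e^{\min\{r,u\}}-1\bigr),&u\le L.\end{cases}$$

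Thus $\pi^2$ is risk neutral at first. Later it favors large cascades, as long as the budget can still pay for them.

### 6.2 Performance Analysis

For now we assume that conditional expectations can be computed exactly. The first rule beats $1/2$ when OPT is a constant fraction of the budget and $c$ is small.

**Lemma 8.** $2f_{avg}(\pi^1)\ge\mathrm{OPT}+\frac14\bigl((\mathrm{OPT}-f_{avg}(\pi^1)-c)^+\bigr)^4$.

*Proof.* Run $\pi^1$ and the optimal rule on the same realization. Let $S_t$ and $S_t^*$ be their seed sets after $t$ steps, and let $Y_t,\delta_t,R$ refer to $\pi^1$. Let $E_t$ be the event $Y^*_{t-1}\ge u_t$. Given the history of $\pi^1$ before step $t$, let $\Delta_t$ be the expectation of $\delta_t$ and $p_t$ the probability of $E_t$.

Write $h_t(S)=\min\{g(S,\Phi),u_t\}$. Applying (5) to the unions gives

$$R^*\le\sum_t\bigl[h_t(S_t\cup S_t^*)-h_t(S_{t-1}\cup S_{t-1}^*)\bigr].$$

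In the $t$-th term, add the optimal seed first. It contributes nothing on $E_t$. Otherwise, by Lemma 1 and the greedy choice, its expected contribution given both histories is at most $\Delta_t$. The greedy seed then contributes at most $\delta_t$, by submodularity. Hence

$$\mathrm{OPT}\le2f_{avg}(\pi^1)-\sum_t\mathbb E[p_t\Delta_t]. \tag{6}$$

Let $d_t=(u_t-Y_{t-1})^+\le1$. On $E_t$, running the whole optimal rule after $S_{t-1}$ raises $h_t$ by $d_t$. Each of its $K$ picks adds at most $\Delta_t$ in conditional expectation, so $\Delta_t\ge c\,p_td_t$. By Cauchy–Schwarz and $cK\le1$,

$$\sum_t\mathbb E[p_t\Delta_t]\ge c\sum_t\mathbb E[(p_td_t)^2]\ge\Bigl(\mathbb E\Bigl[c\sum_t\mathbf 1_{E_t}d_t\Bigr]\Bigr)^2.$$

If $R<u_t<R^*$, then $E_t$ holds and $d_t\ge u_t-R$. Comparing the sum with an integral gives

$$c\sum_t\mathbf 1_{E_t}d_t\ge\tfrac12\bigl((R^*-R-c)^+\bigr)^2.$$

Jensen's inequality and (6) finish the proof. ∎

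When OPT is small, products of two increments are of lower order. The imitation argument in the next proof is close to the policywise submodularity of Tang and Yuan (2022).

**Lemma 9.** *Let $c\le1/4$. For any adaptive sequence of at most $2K$ eligible picks, the increments $\xi_j$ of $\min\{g,1\}$ satisfy*

$$\mathbb E\sum_j\xi_j=O(\mathrm{OPT}),\qquad \mathbb E\sum_{i<j}\xi_i\xi_j=O(\mathrm{OPT}^2).$$

*Proof.* Let $\nu$ be the maximum of $\mathbb E\min\{g,1\}$ over such sequences. Run the greedy rule for $\min\{g,1/2\}$ for $\lfloor1/(2c)\rfloor\ge K/4$ steps. By Lemma 1, each step closes at least a $1/(2K)$ fraction of the gap between its expected value and $\nu/2$. At least half of the budget remains, so $\mathrm{OPT}\ge(1-e^{-1/8})\nu/2$. This proves the first bound.

Fix the history after pick $i$, with engaged set $D$. The remaining picks form an adaptive sequence on $G-D$. It can be imitated from scratch on $G$ by ignoring all propagation through $D$. The imitation sees every edge state it needs and engages at least as many users. Hence the conditional expectation of $\sum_{j>i}\xi_j$ is at most $\nu$, and $\mathbb E\sum_{i<j}\xi_i\xi_j\le\nu^2$. ∎

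We compare each pick of $\pi^2$ with a weighted average of the optimal picks. The weights come from the next lemma, proved in the appendix.

**Lemma 10.** *There are $L\in(\ln2,1)$ and a function $\lambda$ on $[0,1]^2$ such that the following hold with $\gamma=\lambda V$.*

*(a) The functions $V(u,\cdot)$ and $\lambda(u,\cdot)$ are nonnegative and nondecreasing, and $\int_0^1\lambda(u,r)\,dr\le1$.*

*(b) We have $\int_0^1\gamma(u,r)\,du=\rho r$ and $V(u,r)+\int_0^u\gamma(v,r)\,dv\le\min\{r,u\}$.*

*(c) If $r_j\ge0$ and $\sum_jr_j\le1$, then $\gamma(u,\sum_jr_j)\le\sum_j\gamma(u,r_j)+O(\sum_{i<j}r_ir_j)$.*

*(d) The supremum and total variation of $\gamma(\cdot,r)$ are $O(r)$. Moreover, $\gamma(u,r)\le r$ for $u\le L$.*

Fix this $L$, and let $\zeta=(\rho-1/2)/3$.

**Lemma 11.** *If $c\le1/4$, then $f_{avg}(\pi^2)\ge\bigl(\rho-\zeta-O(c+\mathrm{OPT})\bigr)\mathrm{OPT}$.*

*Proof.* Fix $t$. Run $\pi^2$ for $t-1$ steps, with increments $\xi_1,\dots,\xi_{t-1}$. Then run the optimal rule from its beginning on the same realization. Let $\xi_1^*,\dots,\xi_K^*$ be the further increments of $\min\{g,1\}$.

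Suppose $R^*$ is attained at step $\tau$. Then $R^*\le\sum_{j<t}\xi_j+\sum_{i\le\tau}\xi_i^*$, and $R^*\le u_i$ for all $i\le\tau$. Therefore

$$R^*\le\sum_{j<t}\xi_j+\sum_i\min\{\xi_i^*,u_i\}\le1.$$

Parts (a) and (c) of Lemma 10, together with Lemma 9, give

$$\mathbb E\gamma(u_t,R^*)\le\sum_{j<t}\mathbb E\gamma(u_t,\xi_j)+\sum_i\lambda(u_t,u_i)\,\mathbb EV(u_t,\xi_i^*)+O(\mathrm{OPT}^2).$$

By Lemma 1 and the greedy choice, $\mathbb EV(u_t,\xi_i^*)\le\mathbb EV(u_t,\xi_t)$. By (a), $c\sum_i\lambda(u_t,u_i)\le1$. Hence

$$c\,\mathbb E\gamma(u_t,R^*)\le c\sum_{j<t}\mathbb E\gamma(u_t,\xi_j)+\mathbb EV(u_t,\xi_t)+O(c\,\mathrm{OPT}^2). \tag{7}$$

Sum (7) over the steps with $u_t\ge\zeta$. By (d), replacing a Riemann sum of $\gamma(\cdot,r)$ by its integral changes it by $O(cr)$. Collecting the terms in each $\xi_j$ and using (b), (d) and Lemma 9, we obtain

$$(\rho-\zeta)\,\mathrm{OPT}\le\sum_{j:\,u_j\ge\zeta}\mathbb E\min\{\xi_j,u_j\}+O(c\,\mathrm{OPT}+\mathrm{OPT}^2). \tag{8}$$

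It remains to compare this sum with the score of $\pi^2$. Put $y_j=\sum_{i<j}\xi_i$, so that $\delta_j=\min\{\xi_j,(u_j-y_j)^+\}$. The difference $\min\{\xi_j,u_j\}-\delta_j$ is at most $\min\{\xi_j,y_j\}$, and it vanishes unless $\xi_j+y_j>u_j$. For $u_j\ge\zeta$ it is therefore at most $2\xi_jy_j/\zeta$. By (5) and Lemma 9, the sum in (8) is at most $f_{avg}(\pi^2)+O(\mathrm{OPT}^2)$. ∎

**Theorem 3.** *For some absolute constant $\varepsilon_0>0$, the adaptive problem with equal costs has an efficient policy of ratio $1/2+\varepsilon_0$.*

*Proof.* By Lemma 11, there is a constant $\eta\in(0,1/4]$ such that $\pi^2$ has ratio at least $1/2+\zeta$ whenever $c\le\eta$ and $\mathrm{OPT}\le\eta$.

Let $m$ be the smaller of $u_1$ and the value of one engagement. Then $\mathrm{OPT}\ge m$, and every score is at most $nm$. Let $\varepsilon>0$ be a sufficiently small constant.

*Case 1: $c\le\eta/8$.* Use the better of $\pi^1$ and $\pi^2$. If $\mathrm{OPT}\le\eta$, then $\pi^2$ suffices. Otherwise, either $f_{avg}(\pi^1)\ge\frac34\mathrm{OPT}$, or $\mathrm{OPT}-f_{avg}(\pi^1)-c\ge\eta/8$. In the latter case, Lemma 8 and $\mathrm{OPT}\le1$ show that $\pi^1$ has ratio at least $\frac12+\frac18(\eta/8)^4$.

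To implement the rules, restrict each choice to unengaged eligible users and stop when none remains. This discards only picks of zero gain, so there are at most $n$ decisions. The random variables whose means are compared lie in $[0,2nm]$. Polynomially many simulations thus make each choice optimal up to an expected error $\varepsilon m/n$. These errors enter the proofs of Lemmas 8 and 11 additively and total $O(\varepsilon m)=O(\varepsilon\,\mathrm{OPT})$. The better rule is also identified by simulation, with a further loss of $O(\varepsilon m)$.

*Case 2: $c>\eta/8$.* Now $K$ is bounded by a constant, and we use sparse sampling (Kearns et al. 2002). Estimate the optimal expected score after a history recursively. For each possible next pick, average the estimates at $s$ sampled successor histories, and take the maximum over picks.

Let $e_h$ bound the expected largest error in these averages when $h$ picks remain. We may take $e_0=0$ and $e_{h+1}=n(e_h+nm/\sqrt s)$. Choosing each pick by these estimates loses at most $2Ke_K$ in expectation. This is at most $\varepsilon m$ for a polynomially large $s$. The recursion has constant depth, so the policy is efficient and has ratio $1-\varepsilon$. ∎

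## 7. Conclusion

When seed incentives and engagement payments share a budget, the adaptive problem is harder to approximate than the non-adaptive one. The shared budget creates deadlines, which force decisions before the feedback they need is available. With equal costs, the adaptive threshold lies in $[1/2+\varepsilon_0,\,127/201]$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, while the non-adaptive threshold is $1-1/e$. The exact adaptive threshold remains open. So does the question of whether one can exceed $1/2$ with arbitrary costs.

## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Asadpour A, Nazerzadeh H (2016) Maximizing stochastic monotone submodular functions. *Management Science* 62(8).

Aslay C, Bonchi F, Lakshmanan LVS, Lu W (2017) Revenue maximization in incentivized social advertising. *Proc. VLDB Endowment* 10(11).

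Chen W, Peng B (2019) On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. *ISAAC*.

de Azevedo G, Hennebelle U (2026) Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973.

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Feldman M (2021) Guess free maximization of submodular and linear sums. *Algorithmica* 83.

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8.

Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *J. Artificial Intelligence Research* 42.

Han K, Wu B, Tang J, Cui S, Aslay C, Lakshmanan LVS (2021) Efficient and effective algorithms for revenue maximization in social advertising. *SIGMOD*.

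Harshaw C, Feldman M, Ward J, Karbasi A (2019) Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *KDD*.

Raz R (1998) A parallel repetition theorem. *SIAM J. Computing* 27(3).

Sviridenko M (2004) A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32(1).

Tang S, Yuan J (2021) Submodular optimization beyond nonnegativity: Adaptive seed selection in incentivized social advertising. arXiv:2109.15180.

Tang S, Yuan J (2022) Optimal sampling gaps for adaptive submodular maximization. *AAAI*.

Zhang G, Tatti N, Gionis A (2022) Ranking with submodular functions on a budget. arXiv:2204.04168.

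## 8. Appendix

### 8.1 Proof of Lemma 6

Let $d=e^{-a_0}-e^{-a}$ and $v=\min\{w_0,1\}$. Both lie in $[0,1]$, so

$$w_0d\ge vd\ge v+d-1\ge v-a_0-e^{-a}.$$

Together with $w_0\ge v$, this gives

$$\Psi-0.009(a_0+w_0)\le1-0.991e^{-a}+0.95(1-e^{-w})+0.01w+\bigl[0.05(1-e^{-w_0})-0.018\min\{w_0,1\}\bigr].$$

The bracket is nondecreasing in $w_0$, because $0.05/e>0.018$. Replacing $w_0$ by $w$ in it, we find that $\Psi-0.009(a_0+w_0)-(a+w)/e$ is at most

$$\bigl[1-0.991e^{-a}-a/e\bigr]+\bigl[1-e^{-w}-(1/e-0.01)w-0.018\min\{w,1\}\bigr].$$

For $\beta,s>0$, the maximum of $1-\beta e^{-x}-sx$ over real $x$ is $\varphi(\beta,s)=1-s-s\ln(\beta/s)$. This bounds each piece.

- The first bracket is at most $\varphi(0.991,1/e)<0.26757$.
- For $w\le1$, the second is at most $\varphi(1,1/e+0.008)<0.25633$.
- For $w\ge1$, the second is at most $\varphi(1,1/e-0.01)-0.018<0.25638$.

The total is less than $0.52395$. ∎

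### 8.2 Proof of Lemma 10

For $u\le L$, direct integration gives

$$V(u,r)+\int_0^uV(v,r)\,dv=\min\{r,u\}. \tag{9}$$

Let $A(r)=\int_0^LV(v,r)\,dv$. By (9), $A(r)=r-e^{-L}(e^r-1)$ for $r\le L$, and $A(r)=L-\rho$ for $r\ge L$. Thus $A$ is concave, its derivative is Lipschitz, $A(0)=0$ and $A'(0)=\rho$. Define

$$\lambda(u,r)=1\quad(u\le L),\qquad\qquad\lambda(u,r)=\frac{\rho-A(r)/r}{(1-\rho)(1-L)}\quad(u>L),$$

extended by continuity at $r=0$. For $u>L$ this gives $\gamma(u,r)=(\rho r-A(r))/(1-L)$.

*(a)* The claims about $V$ are immediate. Concavity of $A$ makes $\lambda$ nonnegative and nondecreasing in $r$. The integral needs checking only for $u>L$. At $L=\ln2$,

$$(1-L)\int_0^1\lambda(u,r)\,dr=\int_0^L\frac{e^r-1-r}{r}\,dr+\int_L^1\Bigl(1-\frac{2L-1}{r}\Bigr)dr=(1-L)+\sum_{j\ge2}\frac{L^j}{j\cdot j!}-(2L-1)\ln\frac1L.$$

The series is less than $0.14132$, while $(2L-1)\ln(1/L)>0.14158$. So the integral of $\lambda$ is strictly less than $1$. By continuity, this remains true for some $L>\ln2$, which we fix.

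*(b)* The first identity reads $A(r)+(\rho r-A(r))=\rho r$. For $u\le L$, the inequality is (9). For $u>L$, its left side equals

$$r-\frac{1-u}{1-L}\bigl(\rho r-A(r)\bigr),$$

which is at most $r$. By (a), this left side is nondecreasing in $r$. At $r=1$ it is at most $u$, because $\rho-A(1)=2\rho-L\ge1-L$.

*(c)* The function $r\mapsto\gamma(u,r)/r$ is continuous and piecewise smooth, and its derivative is bounded above by an absolute constant $C$. Indeed, for $u\le L$ it equals $e^{-u}(e^r-1)/r$ up to $r=u$ and is nonincreasing afterwards. For $u>L$, use that $A(r)/r=\int_0^1A'(xr)\,dx$ is Lipschitz.

With $r=\sum_jr_j$, it follows that for each $r_j>0$,

$$\frac{\gamma(u,r)}{r}\le\frac{\gamma(u,r_j)}{r_j}+C(r-r_j).$$

Multiply by $r_j$ and sum over $j$.

*(d)* On $[0,L]$, the function $\gamma(\cdot,r)=V(\cdot,r)$ is unimodal, and it is at most $r$ by (9). On $(L,1]$, it is constant and at most $\rho r/(1-L)$. ∎
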